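# A Simple 2-factor Approximation Algorithm for Split Vertex Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split Vertex Deletion (SVD) asks for a lightest set of vertices whose removal from a graph with non-negative integer vertex weights leaves a split graph. Lokshtanov, Misra, Panolan, Philip and Saurabh gave a randomized $(2+\varepsilon)$-approximation algorithm for SVD, and asked whether factor 2 is attainable in polynomial time. Drescher, Fiorini and Huynh gave a shorter, deterministic $(2+\varepsilon)$-approximation, based on a structure theorem for graphs with no long induced path or antipath.

We give a deterministic 2-approximation algorithm that takes $\mathcal O(n^4)$ steps on $n$-vertex graphs. It tries at most $n^2+1$ explicit partitions of the vertex set and approximates two instances of Vertex Cover for each. The proof is self-contained, and its main step is one comparison of two weighted degrees.

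**Keywords and phrases** Approximation algorithms, split graphs, vertex deletion, vertex cover

## 1 Introduction

An instance of $d$-Hitting Set is a family of sets, each with at most $d$ elements, over a weighted universe. One seeks a lightest set of elements meeting every member of the family. Factor $d$ is easy to achieve, and under the Unique Games Conjecture (UGC) no smaller constant is achievable for $d\ge2$ [11]. Better factors may be possible when the family consists of the forbidden subgraphs of a graph. For example, Cluster Vertex Deletion [1] and Feedback Vertex Set in Tournaments [12, 14] are special cases of 3-Hitting Set, and both have 2-approximation algorithms.

This paper concerns another problem of this kind. A graph is *split* if its vertex set is the disjoint union of a clique and an independent set, either of which may be empty.

> **Split Vertex Deletion (SVD)**
> **Input:** A graph $G=(V,E)$ and weights $w\colon V\to\mathbb N$.
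> **Output:** A set $S\subseteq V$ of least total weight for which $G-S$ is split.

The minimal non-split graphs are $2K_2$, $C_4$ and $C_5$ [8], so factor 5 is immediate. In the other direction, Vertex Cover reduces to SVD [13], which excludes every constant factor below 2 under UGC [11]. A recent preprint [15] obtains this hardness of Vertex Cover assuming only $\mathrm P\ne\mathrm{NP}$.

Earlier algorithms with factor close to 2 aim for a bipartition of $V$ that separates the clique of an optimum solution from its independent set. Given such a bipartition, what remains is Vertex Cover, as observed by Cygan and Pilipczuk [6]. A list of $n^{\mathcal O(\log n)}$ bipartitions always contains a suitable one [6, 16], and this gives factor 2 in quasipolynomial time [13]. However, some graphs have no polynomial-size list that separates every clique from every independent set disjoint from it [9].

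Lokshtanov, Misra, Panolan, Philip and Saurabh [13] find an approximately separating bipartition by recursive random sampling. Their main theorem gives a $2(1+\varepsilon)$-approximation, with probability at least $1/2$, in time $\mathcal O(n^{g(\varepsilon)})$, where
$$g(\varepsilon)=6+8\log\bigl(80(1+\tfrac{12}{\varepsilon})\bigr)\cdot\log(\tfrac{30}{\varepsilon})/\log(4/3).$$

The simplest earlier proof we know of for factor $2+\varepsilon$ is due to Drescher, Fiorini and Huynh [7]. They use the local ratio technique to remove long induced paths and their complements. They then apply a theorem of Bousquet, Lagoutte and Thomassé [4], by which the remaining graph has a separating list of polynomial size. That theorem rests on the strong Erdős–Hajnal property for paths and antipaths [5], and the degree of the polynomial depends on $\varepsilon$.

We prove the following by a direct argument.

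▶ **Theorem 1.** *There is a deterministic algorithm that, given an $n$-vertex graph $G=(V,E)$ and weights $w\colon V\to\mathbb N$, takes $\mathcal O(n^4)$ steps and returns a set $X\subseteq V$ such that $G-X$ is split and $w(X)\le 2\,w(OPT)$, where $OPT$ is an optimum solution of SVD on $(G,w)$.*

Adding, subtracting or comparing two numbers counts as one step. No weight computed by the algorithm exceeds $w(V)$, so it also runs in time polynomial in the bit length of the input.

Theorem 1 implies the main theorem of [13], since $2\le2(1+\varepsilon)$ and $g(\varepsilon)\ge6$ for all $0<\varepsilon\le30$. (The formula for $g$ is meant for small $\varepsilon$ and is negative for large $\varepsilon$.) It also answers the question of [13] on achieving factor exactly 2 in polynomial time.

**Overview of Theorem 1.** Let $C$ and $I$ be the clique and the independent set left by $OPT$, and guess a vertex $u\in I$ of largest weighted degree. Neither a neighbour of $u$ nor a vertex of larger weighted degree can lie in $I$. If these vertices include all of $C$, we have separated $C$ from $I$.

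Otherwise some $x\in C$ is not adjacent to $u$ and has weighted degree at most that of $u$. Guess $x$ as well. Common neighbours of $u$ and $x$ are not in $I$, and common non-neighbours other than $x$ are not in $C$. Vertices adjacent to $u$ but not to $x$ must be in $OPT$. Only the vertices adjacent to $x$ but not to $u$ remain undecided. By the degree inequality, this last group weighs no more than the previous one, so a 2-approximation can afford to delete both groups.

Several ingredients are known. The reduction to Vertex Cover, and the use of a guessed vertex to classify its neighbours or non-neighbours, appear in [6]. Degrees are used to separate cliques from independent sets by Yannakakis [16], and to recognize split graphs by Hammer and Simeone [10]. Deleting a set that has at least half of its weight in $OPT$ is the idea behind the local ratio technique [3], and is also used in [12]. For tournaments, Modak and Saurabh [14] likewise relate the degree difference of two surviving vertices to the set of vertices they force into the solution. Our contribution is Lemma 6, which shows that for SVD a single such deletion completes the separation.

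**Organization of the rest of the paper.** Section 2 fixes notation and recalls the 2-approximation for Vertex Cover. Section 3 contains the algorithm and the proof of Theorem 1. Section 4 closes with two questions.

## 2 Preliminaries

Graphs are finite, simple and undirected, and $\mathbb N$ includes $0$. We write $G[A]$ for the subgraph induced by $A$, and $\overline{G[A]}$ for its complement. The set of neighbours of $v$ is $N(v)$, so $v\notin N(v)$. For $A\subseteq V$ let $w(A)=\sum_{v\in A}w(v)$. The *weighted degree* of $v$ is
$$d(v)=w(N(v)).$$
The symbols $\uplus$ and $\triangle$ denote disjoint union and symmetric difference.

A *vertex cover* is a set of vertices containing an end of every edge. Thus $T\subseteq A$ is a vertex cover of $G[A]$ exactly when $A\setminus T$ is independent in $G$. It is a vertex cover of $\overline{G[A]}$ exactly when $A\setminus T$ is a clique in $G$.

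The following classical result is the only one we use. We include its proof for completeness.

▶ **Theorem 2** (Bar-Yehuda and Even [2]). *Given a graph $H$ and weights $w\colon V(H)\to\mathbb N$, one can deterministically find, in $\mathcal O(|V(H)|+|E(H)|)$ steps, a vertex cover $T$ such that $w(T)\le2w(T')$ for every vertex cover $T'$ of $H$.*

**Proof.** Start with $r=w$. For each edge $e=ab$ in turn, subtract $y_e=\min\{r(a),r(b)\}$ from both $r(a)$ and $r(b)$. Return $T=\{v: r(v)=0\}$. Once an edge has been processed, $r$ is zero at one of its ends and stays zero, so $T$ is a vertex cover. Every vertex $v$ satisfies $\sum_{e\ni v}y_e\le w(v)$, with equality if $v\in T$. Hence
$$w(T)=\sum_{v\in T}\sum_{e\ni v}y_e\le2\sum_e y_e\le2\sum_{v\in T'}\sum_{e\ni v}y_e\le2w(T').\qquad ◀$$

## 3 The Algorithm

We work with partitions $(A,B,Z)$ of $V$, whose parts may be empty. The algorithm keeps a clique inside $A$, keeps an independent set inside $B$, and deletes all of $Z$.

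For the analysis, fix an optimum solution $OPT$ and write $V=C\uplus I\uplus OPT$, where $C$ is a clique and $I$ is an independent set.

▶ **Definition 3.** *A partition $(A,B,Z)$ of $V$ is* good *if*
$$A\cap I=\emptyset,\qquad B\cap C=\emptyset,\qquad w(Z)\le2\,w(Z\cap OPT).$$

▶ **Lemma 4.** *Let $(A,B,Z)$ be a partition of $V$. Let $T_A$ and $T_B$ be the vertex covers of $\overline{G[A]}$ and $G[B]$ given by Theorem 2, and let $X=T_A\cup T_B\cup Z$. Then $G-X$ is split. If the partition is good, then $w(X)\le2\,w(OPT)$.*

**Proof.** The vertex set of $G-X$ is the disjoint union of the clique $A\setminus T_A$ and the independent set $B\setminus T_B$.

Suppose the partition is good. Then $A\setminus OPT\subseteq C$, so $A\cap OPT$ is a vertex cover of $\overline{G[A]}$. Similarly $B\setminus OPT\subseteq I$, so $B\cap OPT$ is a vertex cover of $G[B]$. Therefore
$$w(X)\le2w(A\cap OPT)+2w(B\cap OPT)+2w(Z\cap OPT)=2w(OPT).\qquad ◀$$

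It remains to find a good partition without knowing $OPT$.

▶ **Definition 5.** *The* candidates *are the following partitions $(A,B,Z)$ of $V$.*

**(a)** *The partition $(V,\emptyset,\emptyset)$.*

**(b)** *For each vertex $u$, the partition with*
$$A=N(u)\cup\{v\in V: d(v)>d(u)\},\qquad B=V\setminus A,\qquad Z=\emptyset.$$

**(c)** *For each ordered pair $(u,x)$ of distinct non-adjacent vertices, the partition with*
$$A=(N(u)\cap N(x))\cup\{x\},\qquad B=V\setminus(N(u)\cup N(x)\cup\{x\}),\qquad Z=N(u)\,\triangle\,N(x).$$

The three sets in (c) do partition $V$, because $x\notin N(u)\cup N(x)$. There are at most $1+n+n(n-1)=n^2+1$ candidates.

▶ **Lemma 6.** *At least one candidate is good.*

**Proof.** If $I=\emptyset$, then candidate (a) is good. Otherwise choose $u\in I$ with $d(u)$ as large as possible. Since $I$ is independent, $N(u)\cap I=\emptyset$.

*Case 1: every $x\in C\setminus N(u)$ has $d(x)>d(u)$.* Take candidate (b) for $u$. The case assumption gives $C\subseteq A$, so $B\cap C=\emptyset$. No vertex of $I$ lies in $N(u)$ or has weighted degree larger than $d(u)$, so $A\cap I=\emptyset$. As $Z=\emptyset$, the candidate is good.

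*Case 2: some $x\in C\setminus N(u)$ has $d(x)\le d(u)$.* The vertices $u$ and $x$ are distinct and non-adjacent. Take candidate (c) for $(u,x)$. From $A\subseteq N(u)\cup\{x\}$ we get $A\cap I=\emptyset$. Since $C$ is a clique, $C\subseteq N(x)\cup\{x\}$, and so $B\cap C=\emptyset$.

Write $Z=P\uplus Q$, where $P=N(u)\setminus N(x)$ and $Q=N(x)\setminus N(u)$. A vertex of $P$ is adjacent to $u$, so it is not in $I$. It is distinct from $x$ and not adjacent to $x$, so it is not in $C$. Hence $P\subseteq OPT$. Moreover,
$$w(P)-w(Q)=d(u)-d(x)\ge0.$$
It follows that $w(Z)=w(P)+w(Q)\le2w(P)\le2w(Z\cap OPT)$, and the candidate is good. ◀

> **Algorithm 1**
> **Input:** An instance $(G,w)$ of SVD.
> 1. Compute $d(v)$ for every vertex $v$.
> 2. For each candidate $(A,B,Z)$, compute vertex covers $T_A$ of $\overline{G[A]}$ and $T_B$ of $G[B]$ by Theorem 2, and form $T_A\cup T_B\cup Z$.
> 3. Return a lightest set formed in Step 2.

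**Proof of Theorem 1.** By Lemma 4, deleting any set formed in Step 2 leaves a split graph. By Lemmas 6 and 4, one of these sets has weight at most $2\,w(OPT)$, and hence so does the output.

Building the adjacency matrix and computing the weighted degrees takes $\mathcal O(n^2)$ steps. For each of the at most $n^2+1$ candidates, constructing the partition, the two graphs and their vertex covers takes $\mathcal O(n^2)$ steps. The total is $\mathcal O(n^4)$. ◀

## 4 Conclusion

Theorem 1 matches the conditional lower bound for SVD. The lower bound for separating lists [9] does not apply to our candidates, because they may leave a set $Z$ unseparated when the optimum pays for half of it. Two questions remain. Can the number of Vertex Cover computations be reduced from $\mathcal O(n^2)$ to $\mathcal O(n)$? Does a similar comparison of degrees give tight factors for other implicit hitting set problems?
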